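\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An Exact Robust Stability Certificate for Neural Network-controlled Nonlinear Systems with Parametric Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talukder and Kumar gave a linear matrix inequality (LMI) which is sufficient for a nonlinear system with time-varying parameters to be safe and stable under every neural network (NN) controller with a given Lipschitz bound. We replace it by a family of LMIs which is necessary and sufficient for exponential stability with strict safety. For a given nominal gain, the family recovers the true maximal Lipschitz bound and exhausts the true maximal safe region of attraction. It rests on a new converse theorem: a single polynomial in the polar coordinates of the state and in finitely many normalized line integrals of the controller yields a Lyapunov function for every controller in the class. The dependence on the controller is unavoidable. In an illustrative example one integral already gives the exact Lipschitz bound, whereas all common Lyapunov functions miss it by an arbitrarily large factor.
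\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{neural} controller changes at every step of its training, and verifying each iterate is expensive. A convenient alternative is to certify, once, all controllers whose Lipschitz constant is at most some number $L$, and then to enforce that bound during training. The certified $L$ limits what can be learned, and the certified set of initial states limits where the result can be deployed.

It therefore matters whether these limits come from the plant or from the certificate. A Lyapunov function shared by all controllers is tested one state at a time. It can use the bound $\|\pi(x)\|\le L\|x\|$ on a controller $\pi$, but it cannot use the fact that nearby states receive nearby inputs. This paper constructs a certificate which uses the Lipschitz property in full.

\subsection{Related Works}
Our starting point is Theorem~1 of Talukder and Kumar \cite{TK}, which builds on the quadratic constraints of Jin and Lavaei \cite{JL}. It gives a sufficient LMI for a common quadratic Lyapunov function, and from it an ellipsoidal ``robust safe initialization set'' (RSIS). Recently, Vu, Pham and Nguyen \cite{VPN} determined the largest Lipschitz bound compatible with a \emph{prescribed} common Lyapunov function. They point out that their tightness result concerns that function, not stability itself. The sufficient conditions in \cite{YSA,WSDH} use the weights of a particular network, so they address a different question.

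Certifying a class of nonlinearities is the problem of absolute stability. Adding the integral of the nonlinearity to a quadratic form goes back to Lur'e and Postnikov \cite{LP}. The associated Popov criterion is not necessary \cite{Py}, and Kharitenko \cite{Kh} recently showed that the discrete-time Zames--Falb test is not necessary either. Van Scoy and Lessard \cite{VL} describe the class by interpolation conditions, an idea that we borrow. Molchanov and Pyatnitskii \cite{MP} obtained necessary and sufficient conditions for \emph{time-varying} sector nonlinearities, which form a larger class with a smaller stability margin.

Complete semidefinite conditions are known for linear systems with finitely many constant parameters \cite{Bl}. For a single nonlinear system, exponential stability yields a polynomial Lyapunov function on bounded sets under smoothness assumptions \cite{Pe}, and stable homogeneous systems have rational Lyapunov functions \cite{AE}. Sum-of-squares (SOS) estimates of regions of attraction based on Zubov-type inequalities are developed in \cite{JP,Xue}. We use the normalization to the sphere of \cite{AE} and such an inequality. These results do not cover our problem, in which the uncertainty is an unknown time-invariant function that can behave differently at each of infinitely many scales around the equilibrium.

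\subsection{Contributions}
For continuously differentiable plants with arbitrarily varying bounded parameters, we prove the following.
\begin{itemize}
\item Exponential stability with strict safety under every $L$-Lipschitz controller is \emph{equivalent} to feasibility of an LMI from an explicit countable family (Theorem~\ref{main}). The NN may observe only part of the state.
\item The family certifies exactly the Lipschitz bounds below the true maximal one, and its certified sets exhaust the maximal RSIS (Corollary~\ref{maximal}). For linear plants it gives a converse Lur'e--Postnikov theorem (Corollary~\ref{linear}).
\item A restricted version is an LMI of polynomial size, feasible whenever that of \cite{TK} is (Proposition~\ref{small}). On a family of planar systems it is exact, and it exceeds the bound attainable by any common Lyapunov function by an unbounded factor (Proposition~\ref{gap}).
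\end{itemize}
Thus the sufficient condition of \cite{TK} becomes a characterization, and the margin of \cite{VPN} is exceeded even after optimizing it over all Lyapunov functions. To our knowledge, no converse theorem of this kind was known even for a continuous-time linear plant with one time-invariant slope-restricted nonlinearity. As in the LMI of \cite{TK}, the nominal gain is fixed. We give no a priori bound on the size of the LMI needed for exactness.

\subsection{Organization and Notations}
Section~\ref{problem} states the problem, and Section~\ref{exact} develops the exact certificate. Section~\ref{sec:small} gives the version of polynomial size, Section~\ref{example} the example, and Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\textit{Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\B_\rho=\{x:|x|\le\rho\}$. Entries of vectors and matrices are written $x^i$ and $E^{ij}$, and $\mathbf 1$ is a vector of ones. The interior and boundary of $\X$ are $\inte\X$ and $\partial\X$.

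\section{Problem Statement and Solution Approach}\label{problem}
The closed loop is
\begin{equation}\label{sys}
\dot x=f(x,u,\omega(t)),\qquad u=Kx+\pi(Cx),
\end{equation}
with $x\in\R^n$, $u\in\R^m$, a nominal gain $K\in\R^{m\times n}$, and $C\in\R^{p\times n}$. The setting of \cite{TK} is $C=I$. The signal $\omega$ ranges over the set $\Omega$ of measurable maps from $[0,\infty)$ to a parameter set $\Theta$. The state must remain in a safe domain $\X$. The trajectory from $x$ is denoted $\psi_\pi(t,x,\omega)$.

\begin{ass}\label{ass}
The map $f$ is continuously differentiable, and $f(0,0,\theta)=0$ for all $\theta\in\Theta$. The sets $\Theta\neq\emptyset$ and $\X$ are compact and semialgebraic (for instance, polytopes), and $0\in\inte\X$.
\end{ass}
This assumption is in force throughout. We put $R=\max_{x\in\X}|x|$ and
\[
F(x,v,\theta)=f(x,Kx+v,\theta),\qquad F_\pi(x,\theta)=F(x,\pi(Cx),\theta).
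\]

\begin{defn}[Controller class]
For $L\ge0$, $\Pi_L$ is the set of maps $\pi:\R^p\to\R^m$ with $\pi(0)=0$ and $\|\pi(q)-\pi(q')\|_\infty\le L\|q-q'\|_\infty$ for all $q,q'$.
\end{defn}
By the Arzel\`a--Ascoli theorem, $\Pi_L$ is a compact metrizable space under locally uniform convergence.

\begin{defn}[Exponential stability, exponential RSIS]
Consider the estimate
\begin{equation}\label{decay}
|\psi_\pi(t,x,\omega)|\le Me^{-\alpha t}|x|\qquad\forall\,t\ge0,\ \omega\in\Omega .
\end{equation}
A controller $\pi$ is \textbf{locally exponentially stabilizing} if (\ref{decay}) holds on $\B_\rho$ for some $M,\alpha,\rho>0$, which may depend on $\pi$. A set $\cS$ is an \textbf{exponential RSIS} for a class of controllers if there are $M,\alpha>0$ and a compact $\cR\subset\inte\X$ such that, for all $\pi$ in the class, all trajectories from $\cS$ satisfy (\ref{decay}) and stay in $\cR$.
\end{defn}

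\begin{defn}[Maximal RSIS]
A state $x$ is \textbf{admissible} for $\pi$ if the trajectories $\psi_\pi(\cdot,x,\omega)$, $\omega\in\Omega$, stay in one compact subset of $\inte\X$ and tend to $0$ uniformly in $\omega$. The \textbf{maximal RSIS} $\cS_L^*$ consists of the states that are admissible for every $\pi\in\Pi_L$.
\end{defn}
Safety is thus strict: trajectories keep a positive distance from $\partial\X$. Asking for exponential stability excludes no system certified in \cite{TK}, because the LMI there implies it (see Section~\ref{sec:small}).

\subsection{Objective and Mathematical Formulation}
We want to recover $\cS_L^*$ and the maximal Lipschitz bound
\[
L^*=\sup\{L\ge0:\text{ every }\pi\in\Pi_L\text{ is locally exponentially stabilizing}\},
\]
where $\sup\emptyset=0$. Neither object refers to a Lyapunov function.

A \emph{probe} is a pair $(c,z)\in\R^n\times\R^p$. Given probes $(c_l,z_l)$, $l=1,\dots,N$, and a polynomial $W(y,r,a)$ in $y\in\R^n$, $r\in\R$ and $a=(a_1,\dots,a_N)\in(\R^m)^N$, define $V_\pi(0)=0$ and
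\begin{equation}\label{V}
V_\pi(x)=|x|^2\,W\Big(\frac{x}{|x|},\,|x|,\,\frac{\Phi_1(x)}{|x|^2},\dots,\frac{\Phi_N(x)}{|x|^2}\Big),
\qquad \Phi_l(x)=\int_0^{c_l^Tx}\pi(\tau z_l)\,d\tau .
\end{equation}
The probes and $W$ are the same for all controllers. The choice $W=y^TPy$ gives the function $x^TPx$ of \cite{TK}. Adding a term linear in $a$ gives a Lur'e--Postnikov function. We will show that the form (\ref{V}) always suffices, and that $W$ can be found by an LMI.

\section{Exact Certificate, Maximal Lipschitz Bound, and Maximal RSIS}\label{exact}
We first express $V_\pi$ and its derivative through finitely many numbers. We then describe the range of these numbers, bound the nonpolynomial part of the plant, and state the certificate.

\subsection{A Polar Representation of the Nonlinear System}
Write $x=ry$ with $r>0$ and $|y|=1$, and let $\pi_r(q)=\pi(rq)/r$. The map $\pi\mapsto\pi_r$ is a bijection of $\Pi_L$. Put
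\[
h(y,r,v,\theta)=\frac{F(ry,rv,\theta)}{r}=\int_0^1J(\tau ry,\tau rv,\theta)\begin{bmatrix}y\\ v\end{bmatrix}d\tau,
\]
where $J$ is the Jacobian of $F$ in $(x,v)$. The integral extends $h$ continuously to $r=0$. The \emph{data} of a pair $(y,\pi)$ are
\[
v=\pi(Cy),\qquad a_l=\int_0^{c_l^Ty}\pi(\tau z_l)\,d\tau,\qquad b_l=\pi\big((c_l^Ty)z_l\big).
\]
Each $\Phi_l$ is $C^1$, so $V_\pi$ is $C^1$ away from the origin. If $(v,a,b)$ are the data of $(y,\pi_r)$, the chain rule gives
\begin{equation}\label{polar}
V_\pi(x)=r^2W(y,r,a),\qquad \nabla V_\pi(x)=r\,\Gamma_W(y,r,a,b),\qquad F_\pi(x,\theta)=r\,h(y,r,v,\theta),
\end{equation}
where
\[
\Gamma_W=\Big(2W+r\,\partial_rW-y^T\nabla_yW-2\sum_la_l^T\nabla_{a_l}W\Big)y+\nabla_yW+\sum_l\big(b_l^T\nabla_{a_l}W\big)c_l .
\]
The vector $\Gamma_W$ is linear in $W$ and involves no derivative of $\pi$.

\subsection{Polynomial Conditions from Lipschitz-bounded Control}
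Fix an integer $k\ge1$. Consider the following (node, value) pairs, where $v,w_{lj}\in\R^m$ are variables:
\[
(0,0),\qquad (Cy,v),\qquad \big(\tfrac jk(c_l^Ty)z_l,\;w_{lj}\big),\quad 1\le l\le N,\ 1\le j\le k .
\]
Let $\D_k$ be the set of $(y,v,a,w)$ with $|y|=1$ such that
\begin{align}
\|u-u'\|_\infty&\le L\|q-q'\|_\infty&&\text{for any two of these pairs }(q,u),(q',u'),\label{interp}\\
\Big\|a_l-\frac{c_l^Ty}{k}\sum_{j=1}^kw_{lj}\Big\|_\infty&\le\frac{L\|z_l\|_\infty|c_l|^2}{2k}&&\text{for }1\le l\le N.\label{quad}
\end{align}
On $\D_k$ we write $b_l=w_{lk}$. This set is compact and semialgebraic.

\begin{prop}\label{data}
For $|y|=1$ and $\pi\in\Pi_L$, the data of $(y,\pi)$ are attained at a point of $\D_k$. Conversely, for each point of $\D_k$ there is $\pi\in\Pi_L$ such that the data of $(y,\pi)$ are $(v,a',b)$, with $\|a_l'-a_l\|_\infty\le L\|z_l\|_\infty|c_l|^2/k$.
\end{prop}
\begin{proof}Given in Appendix~\ref{app:data}.\end{proof}

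For $\mathcal A\subseteq\X$, let $\D_k(\mathcal A)=\{(y,r,v,a,w):(y,v,a,w)\in\D_k,\ r\ge0,\ ry\in\mathcal A\}$.

\subsection{Polynomial Model of Nonlinearity and Parametric Variation}
For each $k$, fix any polynomial map $H_k(y,r,v,\theta)$ with
\begin{equation}\label{model}
\|h-H_k\|_\infty\le1/k\qquad\text{for }|y|=1,\ 0\le r\le R,\ \|v\|_\infty\le L|C|,\ \theta\in\Theta .
\end{equation}
Such maps exist by the Weierstrass theorem, and the error can be taken to be zero if $f$ is polynomial. In the original coordinates, (\ref{model}) is a sector bound of width $1/k$ on the unmodeled part of $F$.

\subsection{Lyapunov-based Exact Stability Certification}
Every compact semialgebraic set $\mathcal K$ is a finite union of sets $\{g_1\ge0,\dots,g_s\ge0\}$ with polynomial $g_i$ \cite[Thm.~2.7.2]{BCR}. For $\D_k$, the pieces are obtained by choosing a coordinate and a sign on the right of each inequality (\ref{interp}). We fix such a description of each set below, and add to each piece the redundant constraint of a large ball.

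For a polynomial $g$, write ``$g\gg_d0$ on $\mathcal K$'' if on each piece there is a polynomial identity $g=\eps+\sigma_0+\sum_i\sigma_ig_i$, with $\eps>0$ and SOS polynomials $\sigma_i$ of degree at most $2d$. This is an LMI in the coefficients of $g$, in $\eps$, and in the Gram matrices of the $\sigma_i$. Putinar's theorem \cite{Pu} gives that $g>0$ on $\mathcal K$ if and only if $g\gg_d0$ on $\mathcal K$ for all large $d$.

A \emph{design} consists of finitely many rational probes, a rational $\mu\ge0$, and integers $k,d\ge1$. Given a design and a set $\cS$, the following is an LMI in the polynomial $W$ of degree at most $d$:
\begin{equation}\label{lmi}
\begin{aligned}
W&\gg_d0&&\text{on }\D_k(\X),\\
1-r^2W&\gg_d0&&\text{on }\D_k(\cS),\\
r^2W-1&\gg_d0&&\text{on }\D_k(\partial\X),\\
-\Gamma_W^T(H_k+e)-\mu(1-r^2W)&\gg_d0&&\text{on }\D_k(\X)\times\Theta\times\{e\in\R^n:\|e\|_\infty\le1/k\}.
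\end{aligned}
\end{equation}
It encodes the following inequalities, for some $\eps>0$ and all $\pi\in\Pi_L$ and $\theta\in\Theta$:
\begin{equation}\label{lyap}
\begin{gathered}
V_\pi\ge\eps|x|^2\ \text{ on }\X,\qquad V_\pi\le1-\eps\ \text{ on }\cS,\qquad V_\pi\ge1+\eps\ \text{ on }\partial\X,\\
\nabla V_\pi^TF_\pi+\mu|x|^2(1-V_\pi)\le-\eps|x|^2\ \text{ on }\X\setminus\{0\}.
\end{gathered}
\end{equation}
The term with $\mu$ allows $V_\pi$ to increase where it exceeds one. This is needed because $\X$ may contain states that are not attracted to the origin.

Necessity rests on two facts. The first is that stability of each controller forces uniform stability of the class. Compactness alone does not give this, since two controllers that are close in $\Pi_L$ may have unrelated slopes near the origin.

\begin{prop}\label{uniform}
Suppose that every $\pi\in\Pi_L$ is locally exponentially stabilizing. Then $\cS_L^*$ is an open neighborhood of the origin, and each of its compact subsets is an exponential RSIS for $\Pi_L$.
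\end{prop}
\begin{proof}Given in Appendix~\ref{app:uniform}.\end{proof}

The second fact is that finitely many line integrals carry enough information about the controller.

\begin{prop}\label{converse}
Suppose that a neighborhood $\cS$ of the origin is an exponential RSIS for $\Pi_L$. Then there are finitely many rational probes, a rational $\mu>0$, a polynomial $W$ and $\eps>0$ such that the functions (\ref{V}) satisfy (\ref{lyap}).
\end{prop}
\begin{proof}Given in Appendix~\ref{app:converse}.\end{proof}

\begin{thm}\label{main}
Consider system (\ref{sys}) under Assumption~\ref{ass}. Let $L\ge0$, and let $\cS\subset\inte\X$ be a compact semialgebraic neighborhood of the origin. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $\pi\in\Pi_L$ is locally exponentially stabilizing, and $\cS\subseteq\cS_L^*$.
\item[(b)] $\cS$ is an exponential RSIS for $\Pi_L$.
\item[(c)] $\cS$ is an exponential RSIS for the class of finite ReLU networks (with biases) that belong to $\Pi_L$.
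\item[(d)] The LMI (\ref{lmi}) is feasible for some design.
\end{enumerate}
\end{thm}
\begin{proof}Given in Appendix~\ref{app:main}.\end{proof}

By (c), nothing is lost by passing from networks of unrestricted size to all Lipschitz maps. There are countably many designs, so a search through them reaches a feasible LMI exactly when (a) holds. Infeasibility for a single design proves nothing.

\subsection{Maximal Lipschitz Bound and Maximal RSIS}
Call a set $\cS$ as in Theorem~\ref{main} \emph{certified at $L$} if (d) holds.

\begin{cor}[Exact recovery]\label{maximal}
Some set is certified at $L$ if and only if $L<L^*$. In that case the union of the certified sets is $\cS_L^*$, and the supremum of their volumes is the volume of $\cS_L^*$.
\end{cor}
\begin{proof}Given in Appendix~\ref{app:cor}.\end{proof}

For linear plants no rate of convergence has to be assumed. The certificate is then equivalent to the existence of a common region of attraction, which is the conclusion drawn in \cite{TK}.

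\begin{cor}[Converse Lur'e--Postnikov theorem]\label{linear}
Let $F(x,v,\theta)=A_\theta x+B_\theta v$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is $\rho>0$ such that, for each $\pi\in\Pi_L$ and $x\in\B_\rho$, $\psi_\pi(t,x,\omega)\to0$ uniformly in $\omega$.
\item[(ii)] Some set is certified at $L$.
\item[(iii)] There are probes, $\eps>0$ and a polynomial $W$ independent of $r$ such that $V_\pi\ge\eps|x|^2$ and $\nabla V_\pi^TF_\pi\le-\eps|x|^2$ on $\R^n\setminus\{0\}$, for all $\pi\in\Pi_L$ and $\theta\in\Theta$.
\end{enumerate}
\end{cor}
\begin{proof}Given in Appendix~\ref{app:cor}.\end{proof}

When $\Theta$ is a point and $m=p=1$, this characterizes absolute stability for a time-invariant nonlinearity with slope in $[-L,L]$. Any compact slope interval reduces to this one by moving its midpoint into the linear part.

\section{A Certificate of Polynomial Size}\label{sec:small}
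The LMI (\ref{lmi}) can be large. A cheap sufficient condition results from taking $W=y^TPy+2\sum_l\lambda_l^Ta_l$ and using the S-procedure as in \cite{TK,JL}. Let $\X$ be convex. Let $D,E\in\R^{n\times(n+m)}$ satisfy $|J^{ij}(x,v,\theta)-D^{ij}|\le E^{ij}$ whenever $x\in\X$, $\theta\in\Theta$ and $\|v\|_\infty\le L\max_{x'\in\X}\|Cx'\|_\infty$.

Take free variables $x\in\R^n$, $\xi\in\R^{n\times(n+m)}$ and $\chi_0,\dots,\chi_N\in\R^{m\times p}$, and abbreviate
\[
v=\chi_0\mathbf 1,\qquad s=\begin{bmatrix}x\\ v\end{bmatrix},\qquad q_0=Cx,\qquad b_l=v-\chi_l\mathbf 1,\qquad q_l=Cx-(c_l^Tx)z_l\quad(l\ge1).
\]
Define a quadratic form in these $n+n(n+m)+(N+1)mp$ variables by
\begin{equation}\label{Q}
\begin{split}
\Q={}&2\Big(Px+\sum_{l=1}^N(\lambda_l^Tb_l)c_l\Big)^T(Ds+\xi\mathbf 1)
+\sum_{i,j}\Lambda^{ij}\big((E^{ij}s^j)^2-(\xi^{ij})^2\big)\\
&+\sum_{l=0}^N\sum_{i,j}\gamma_l^{ij}\big((Lq_l^j)^2-(\chi_l^{ij})^2\big).
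\end{split}
\end{equation}
Its matrix is linear in the unknowns $P=P^T$, $\lambda_l\in\R^m$, $\Lambda^{ij}\ge0$ and $\gamma_l^{ij}\ge0$. Put $P_\pm=P\pm L\sum_l\|\lambda_l\|_1\|z_l\|_\infty c_lc_l^T$. The condition $P_-\succ0$ is an LMI after introducing upper bounds on the $|\lambda_l^i|$ as unknowns.

\begin{prop}\label{small}
Suppose that $\Q$ is negative definite and $P_-\succ0$. If $\sigma>0$ and $\{x^TP_-x\le\sigma\}\subset\inte\X$, then $\{x^TP_+x\le\sigma\}$ is an exponential RSIS for $\Pi_L$.
\end{prop}
\begin{proof}Given in Appendix~\ref{app:small}.\end{proof}

For $N=0$ and $C=I$, (\ref{Q}) is the form in \cite[Thm.~1]{TK} after centering $\xi$, with one difference. For a sector $[\underline{\mathcal L}^{ij},\overline{\mathcal L}^{ij}]$, that paper uses the radius $\max(|\underline{\mathcal L}^{ij}|,|\overline{\mathcal L}^{ij}|)$, which is at least the half-width $E^{ij}$. Hence every solution of its LMI satisfies the hypothesis of Proposition~\ref{small} with the same $P$.

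\section{Illustrative Example}\label{example}
In this section the entries of $x$ are $x_1,x_2$. For $\nu>3$, consider
\begin{equation}\label{ex}
\dot x_1=\nu^2x_2,\qquad \dot x_2=-x_1-(1+\omega)x_2+\pi(x),\qquad \Theta=[0,1],\quad \X=[-1,1]^2 .
\end{equation}

\begin{prop}\label{gap}
For system (\ref{ex}) the following hold.
\begin{enumerate}
\item[(i)] $L^*=1$. For every $L<1$, the LMI of Proposition~\ref{small} is feasible with the single probe $c_1=z_1=(1,0)^T$.
\item[(ii)] Let $L\ge3/\nu$, and let $V_1,V_2,\dots$ be any functions, each $C^1$ on a punctured neighborhood of the origin. Then there is $\pi\in\Pi_L$ such that, for every $i$, $\nabla V_i(x)^TF_\pi(x,0)\ge0$ at points $x\ne0$ arbitrarily close to the origin.
\end{enumerate}
Both statements remain true for the Euclidean Lipschitz class used in \cite{VPN}.
\end{prop}
\begin{proof}Given in Appendix~\ref{app:gap}.\end{proof}

Thus the certificates of \cite{TK,VPN} cannot go beyond $3/\nu$, whatever Lyapunov function is chosen. For $\nu=300$ they give at most $0.01$, while the true bound is $1$. Part (ii) also rules out splitting $\Pi_L$ into finitely or countably many subclasses with one Lyapunov function each. The cause is classical parametric resonance. A time-varying gain of order $1/\nu$ sustains an oscillation, and a common Lyapunov function cannot distinguish such a gain from a Lipschitz controller.

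\section{Conclusion}\label{conclusion}
Safe exponential stability under all NN controllers with a given Lipschitz bound is equivalent to the existence of a Lyapunov function built from finitely many line integrals of the controller. Such a function can be found by an LMI. For a fixed nominal gain, this removes the conservatism from both the Lipschitz bound and the safe initial set. Bounding the size of the required design, optimizing the nominal gain efficiently, and allowing the equilibrium to drift are not addressed here.

\section{Appendix}
The properties in Theorem~\ref{main} depend on $F$ only for $|x|\le R$ and $\|v\|_\infty\le L|C|R$. In Appendices~\ref{app:uniform}--\ref{app:main} we therefore saturate the arguments $(x,v)$ of $F$ outside a larger cube. Then $h(y,r,v,\theta)=F(ry,rv,\theta)/r$ is still continuous up to $r=0$. All the maps $F_\pi(\cdot,\theta)$ are globally Lipschitz with one constant $\ell$, and they vanish at $0$. Gronwall's inequality gives
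\begin{equation}\label{growth}
|\psi_\pi(t,x,\omega)|\le e^{\ell t}|x| .
\end{equation}
It also shows that $\psi_\pi(t,x,\omega)$ is continuous in $(x,\pi)$, uniformly in $\omega\in\Omega$ and in bounded $t$. We call this \emph{continuous dependence}.

\subsection{Proof of Proposition~\ref{data}}\label{app:data}
\begin{proof}
Given $(y,\pi)$, assign to each node the value of $\pi$ there. Then (\ref{interp}) holds. The function $\tau\mapsto\pi(\tau z_l)$ is $L\|z_l\|_\infty$-Lipschitz. So the endpoint rule has error at most $L\|z_l\|_\infty(c_l^Ty/k)^2/2$ on each of the $k$ subintervals, which gives (\ref{quad}).

Conversely, take pairs $(q',u')$ that satisfy (\ref{interp}) and include $(0,0)$. McShane's formula \cite{Mc}
\begin{equation}\label{mcshane}
\pi^i(q)=\inf_{(q',u')}\big((u')^i+L\|q-q'\|_\infty\big),\qquad i=1,\dots,m,
\end{equation}
defines an $L$-Lipschitz map that interpolates them, so $\pi\in\Pi_L$. Its integrals $a_l'$ satisfy (\ref{quad}) with the same $w_{lj}$. The triangle inequality finishes the proof.
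\end{proof}

\subsection{Proof of Proposition~\ref{uniform}}\label{app:uniform}
\begin{proof}
For an integer $j\ge1$, let $\mathcal P_j$ be the set of $\pi\in\Pi_L$ that satisfy (\ref{decay}) on $\B_{1/j}$ with $M=j$ and $\alpha=1/j$. These sets are closed by continuous dependence, and they cover $\Pi_L$. By Baire's theorem one of them has an interior point $\bar\pi$. Hence there are $j$ and $\eps>0$ such that $\mathcal P_j$ contains every member of $\Pi_L$ that is everywhere within $\eps$ of $\bar\pi$ in $\|\cdot\|_\infty$.

Given any $\pi\in\Pi_L$, clip it entrywise:
\[
\tilde\pi^i=\max\big\{\bar\pi^i-\eps,\ \min\{\pi^i,\ \bar\pi^i+\eps\}\big\}.
\]
Maxima and minima of $L$-Lipschitz functions are $L$-Lipschitz, and $\tilde\pi(0)=0$. Thus $\tilde\pi\in\mathcal P_j$. Choose $0<\rho\le1/j$ with $2L|C|j\rho\le\eps$ and $\B_{j\rho}\subset\inte\X$. For $x\in\B_{j\rho}$ we have $\|\pi(Cx)-\bar\pi(Cx)\|_\infty\le\eps$, so $\tilde\pi(Cx)=\pi(Cx)$. Trajectories of $\tilde\pi$ from $\B_\rho$ stay in $\B_{j\rho}$, so they are also trajectories of $\pi$. Therefore \emph{every} $\pi\in\Pi_L$ satisfies (\ref{decay}) on $\B_\rho$ with $M=j$ and $\alpha=1/j$. In particular, $\B_\rho\subseteq\cS_L^*$.

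Now let $\cS\subseteq\cS_L^*$ be compact, and let $(x,\pi)\in\cS\times\Pi_L$. There is $T$ with $|\psi_\pi(T,x,\omega)|\le\rho/2$ for all $\omega$. By continuous dependence, for all $(x',\pi')$ in an open neighborhood of $(x,\pi)$, the trajectories stay in one compact subset of $\inte\X$ during $[0,T]$ and lie in $\B_\rho$ at time $T$. Afterwards they stay in $\B_{j\rho}$. By (\ref{growth}), they satisfy (\ref{decay}) with $M=je^{(\ell+1/j)T}$ and $\alpha=1/j$.

Finitely many such neighborhoods cover $\cS\times\Pi_L$. Since $\Pi_L$ is compact, they cover $\mathcal N\times\Pi_L$ for some open $\mathcal N\supseteq\cS$. Hence $\mathcal N$ is an exponential RSIS for $\Pi_L$, and $\mathcal N\subseteq\cS_L^*$. This proves both claims.
\end{proof}

\subsection{Proof of Proposition~\ref{converse}}\label{app:converse}
\begin{proof}
We start from a weighted supremum along trajectories, as is standard in converse Lyapunov theory \cite{LSW}. The difficulty is to approximate it by (\ref{V}) together with its gradient, uniformly over all controllers and all scales. We do this by averaging over linear changes of the state, which map probes to probes.

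\emph{Step 1: a Lipschitz Lyapunov function.}
Let $M\ge1$, $\alpha$ and $\cR\supseteq\cS$ be as in the definition of an exponential RSIS, and let $\B_\rho\subseteq\cS$. Put $\beta=\alpha/2$, $\kappa=1/(2MR)$, and
\[
g(x)=\kappa|x|+\frac{2\dist(x,\cR)}{\dist(\partial\X,\cR)},\qquad
U_\pi(x)=\min\Big\{2,\ \sup_{\omega\in\Omega,\ t\ge0}e^{\beta t}g\big(\psi_\pi(t,x,\omega)\big)\Big\}.
\]
Then
\begin{equation}\label{levels}
U_\pi\ge\kappa|x|\ \text{ on }\B_{2R},\qquad U_\pi\le\tfrac12\ \text{ on }\cS,\qquad U_\pi=2\ \text{ on }\partial\X .
\end{equation}

Choose $T_0\ge0$ with $2e^{-\beta T_0}\le\kappa\rho$, and let $T=T_0+(\ln M)/\beta$. Restricting the supremum to $t\le T$ does not change $U_\pi$. This is clear if the restricted supremum is at least $2$. Otherwise every trajectory $\psi$ from $x$ has $\psi(T_0)\in\B_\rho$. It then stays in $\cR$, and for $t\ge T$,
\[
e^{\beta t}g(\psi(t))=e^{\beta t}\kappa|\psi(t)|\le Me^{-\beta(t-T_0)}\,e^{\beta T_0}\kappa|\psi(T_0)|\le e^{\beta T_0}g(\psi(T_0)).
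\]
Since $g$ is Lipschitz, it follows that all the $U_\pi$ have a common Lipschitz constant $\ell'$. Also $U_\pi(0)=0$. Hence $|\nabla U_\pi^2(x)|\le2\ell'^2|x|$ wherever $U_\pi$ is differentiable, which is almost everywhere.

If $U_\pi(x)<2$, concatenating parameter signals gives $U_\pi(\psi_\pi(t,x,\omega))\le e^{-\beta t}U_\pi(x)$. At a point of differentiability, taking $\omega\equiv\theta$ gives $\nabla U_\pi^TF_\pi\le-\beta U_\pi$. If instead $U_\pi(x)=2$, then $x$ is a maximizer, and the gradient vanishes if it exists. Fix a rational $\mu\in(0,\beta\kappa^2]$. In both cases, using (\ref{levels}),
\begin{equation}\label{ae}
(\nabla U_\pi^2)^TF_\pi+\mu|x|^2(1-U_\pi^2)\le-\mu|x|^2\qquad\text{for almost all }x\in\B_{2R}\text{ and all }\theta\in\Theta .
\end{equation}

\emph{Step 2: continuity down to scale zero.}
Let $Z=\{|y|=1\}\times[0,2R]\times\Pi_L$, a compact space. We claim that there is a continuous $\hat U:Z\to\R$ with
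\begin{equation}\label{hat}
U_\pi(ry)=r\,\hat U(y,r,\pi_r)\qquad(r>0).
\end{equation}
For $(y,r,\pi)\in Z$ and $\omega\in\Omega$, let $\zeta$ solve $\dot\zeta=h(\zeta,r,\pi(C\zeta),\omega)$ with $\zeta(0)=y$. The right side is $\ell$-Lipschitz in $\zeta$, vanishes at $\zeta=0$, and is jointly continuous in $(\zeta,r,\pi,\theta)$. So $|\zeta(t)|\le e^{\ell T}$ for $t\le T$. By Gronwall's inequality, $\zeta(t)$ is continuous on $Z$, uniformly in $\omega$ and $t\le T$. Define
\[
\hat U(y,r,\pi)=\min\Big\{\frac2r,\ \sup_{\omega\in\Omega,\ t\le T}e^{\beta t}\,\frac{g(r\zeta(t))}{r}\Big\}\qquad(r>0).
\]
This satisfies (\ref{hat}). For all small $r$, uniformly in $(y,\pi)$, we have $g(r\zeta(t))/r=\kappa|\zeta(t)|$ and the cap $2/r$ is inactive. Hence $\hat U$ extends continuously to $r=0$.

\emph{Step 3: averaging over matrices.}
For a family $V=(V_\pi)_{\pi\in\Pi_L}$ of functions that are $C^1$ away from the origin, let
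\[
\|V\|_*=\sup_{\pi\in\Pi_L,\ 0<|x|\le R}\Big(\frac{|V_\pi(x)|}{|x|^2}+\frac{|\nabla V_\pi(x)|}{|x|}\Big).
\]
Since $|F_\pi|\le\ell|x|$, the inequalities (\ref{lyap}) survive, with a smaller $\eps$, any perturbation that is small enough in $\|\cdot\|_*$.

Let $\varphi$ be a smooth probability density on $\R^{n\times n}$ supported in $\{|G-I|\le\eta\}$, where $\eta\le1/2$. For $V_\pi$ continuous away from the origin, put
\[
(\M V_\pi)(x)=\int\varphi(G)\,V_\pi(Gx)\,dG .
\]
For $x\ne0$ and small $\xi\in\R^n$, let $\Delta=\xi x^T/|x|^2$. Then $x+\xi=(I+\Delta)x$ and $|\Delta|=|\xi|/|x|$. A change of variables gives
\[
(\M V_\pi)(x+\xi)=\int\varphi\big(G(I+\Delta)^{-1}\big)\det(I+\Delta)^{-n}\,V_\pi(Gx)\,dG .
\]
Here $\xi$ appears only in the smooth kernel, so $\M V_\pi$ is smooth away from the origin. The $\xi$-gradient of the kernel at $\xi=0$ is supported in the support of $\varphi$ and is bounded by a constant times $1/|x|$. Therefore, for a constant $c_\varphi$ that depends only on $\varphi$,
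\begin{equation}\label{smoothing}
\|\M V\|_*\le c_\varphi\sup_{\pi\in\Pi_L,\ 0<|x|\le2R}\frac{|V_\pi(x)|}{|x|^2}.
\end{equation}

We now show that $\M U^2$ satisfies (\ref{lyap}) when $\eta$ is small. Let $0<|x|\le R$. The linear map $G\mapsto Gx$ is onto, so preimages of null sets are null. Thus, for almost every $G$, $U_\pi$ is differentiable at $Gx$ and (\ref{ae}) holds there. Dominated convergence gives
\[
\nabla(\M U_\pi^2)(x)^TF_\pi(x,\theta)=\int\varphi(G)\,(\nabla U_\pi^2)(Gx)^T\,GF_\pi(x,\theta)\,dG .
\]
On the support of $\varphi$ we have $|GF_\pi(x,\theta)-F_\pi(Gx,\theta)|\le2\ell\eta|x|$ and $\big||Gx|^2-|x|^2\big|\le3\eta|x|^2$. Average (\ref{ae}) at the points $Gx$, and use $0\le U_\pi^2\le4$ and the gradient bound of Step~1. This yields
\[
\nabla(\M U_\pi^2)^TF_\pi+\mu|x|^2(1-\M U_\pi^2)\le(-\mu+c'\eta)|x|^2,\qquad |\M U_\pi^2-U_\pi^2|\le c'\eta|x|^2,
\]
where $c'$ depends only on $\ell,\ell',\mu$. Together with (\ref{levels}), this proves (\ref{lyap}) for $\M U^2$ when $\eta$ is small. Fix such an $\eta$ and $\varphi$. It remains to approximate $\M U^2$ in $\|\cdot\|_*$ by families of the form (\ref{V}).

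\emph{Step 4: approximation of values.}
On $Z$, consider the continuous functions $y^i$, $r$, and the entries of $\int_0^{c^Ty}\pi(\tau z)\,d\tau$ for all probes $(c,z)$. They separate points. Indeed, suppose that they agree at $(y,r,\pi)$ and $(y,r,\pi')$. Taking $c=\sigma y$ and differentiating at $\sigma=1$ gives $\pi(z)=\pi'(z)$ for all $z$.

By the Stone--Weierstrass theorem, for any $\delta>0$ there are finitely many probes $(c_l,z_l)$ and a polynomial $\tilde W$ such that $|\tilde W(y,r,a)-\hat U(y,r,\pi)^2|\le\delta$ on $Z$, where $a$ is taken from the data of $(y,\pi)$. Let $\tilde V$ be the corresponding family (\ref{V}). By (\ref{polar}) and (\ref{hat}), $|\tilde V_\pi-U_\pi^2|\le\delta|x|^2$ on $\B_{2R}$. By (\ref{smoothing}),
\[
\|\M\tilde V-\M U^2\|_*\le c_\varphi\delta .
\]
Fix $\delta$ so small that $\M\tilde V$ satisfies (\ref{lyap}).

\emph{Step 5: return to finitely many probes.}
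For $|G-I|\le\eta$, the function $x\mapsto\tilde V_\pi(Gx)$ has the form (\ref{V}), with the probes $(G^Tc_l,z_l)$ and with $W$ replaced by
\[
W_G(y,r,a)=|Gy|^2\,\tilde W\Big(\frac{Gy}{|Gy|},\ r|Gy|,\ \frac{a}{|Gy|^2}\Big).
\]
This function is smooth for $y\ne0$, so (\ref{polar}) applies to it. Consequently $\tilde V_\pi(Gx)/r^2$ and $\nabla_x[\tilde V_\pi(Gx)]/r$ are continuous functions of $(G,y,r,\pi_r)$ on the compact space $\{|G-I|\le\eta\}\times Z$. By uniform continuity, Riemann sums of the integral $\M\tilde V$ converge to it in $\|\cdot\|_*$.

Each Riemann sum has the form (\ref{V}), with finitely many probes and a function $W$ that is smooth for $y\ne0$. The arguments $(y,r,a)$ that occur lie in a compact subset of $\{y\ne0\}$. On this set, $W$ and its first derivatives can be approximated uniformly by a polynomial and its first derivatives. By (\ref{polar}), this is an approximation in $\|\cdot\|_*$. Finally, the data depend continuously on the probes, uniformly in $(y,\pi)$. Moving the probes to nearby rational ones is therefore also a small perturbation in $\|\cdot\|_*$. The resulting family satisfies (\ref{lyap}).
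\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{app:main}
\begin{proof}
Proposition~\ref{uniform} gives (a)$\Rightarrow$(b). The implications (b)$\Rightarrow$(a) and (b)$\Rightarrow$(c) follow from the definitions.

(c)$\Rightarrow$(b). Given $\pi\in\Pi_L$, apply (\ref{mcshane}) to its values on a finite grid containing $0$. The result lies in $\Pi_L$. Each of its entries is a minimum of maxima of finitely many affine functions, so it is a finite ReLU network. As the grid is refined and enlarged, these networks converge to $\pi$ locally uniformly. By continuous dependence, the estimate (\ref{decay}) and confinement to $\cR$ pass to the limit.

(d)$\Rightarrow$(b). By Proposition~\ref{data}, (\ref{polar}) and (\ref{model}), a solution of (\ref{lmi}) satisfies (\ref{lyap}). Since $W$ is bounded on $\D_k(\X)$, we have $V_\pi\le\bar w|x|^2$ on $\X$ for a constant $\bar w$. Thus $V_\pi(x)$ is jointly continuous on $\X\times\Pi_L$. The set
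\[
\cR=\big\{x\in\X:\ V_\pi(x)\le1-\eps\text{ for some }\pi\in\Pi_L\big\}
\]
is compact and does not meet $\partial\X$. Consider a trajectory from $\cS\setminus\{0\}$; by uniqueness it never reaches $0$. As long as it lies in $\inte\X$ with $V_\pi<1$, we have
\[
\dot V_\pi\le-\eps|x|^2\le-(\eps/\bar w)V_\pi
\]
almost everywhere. So on that time interval it stays in $\cR$ with $V_\pi\le1-\eps$, and the interval cannot have a finite end. This gives (\ref{decay}) with $M=\sqrt{\bar w/\eps}$ and $\alpha=\eps/(2\bar w)$.

(b)$\Rightarrow$(d). Take the probes, $\mu$, $W$ and $\eps$ from Proposition~\ref{converse}. By (\ref{polar}), and since $\pi\mapsto\pi_r$ is onto $\Pi_L$, the four quantities
\begin{equation}\label{four}
W,\qquad 1-r^2W,\qquad r^2W-1,\qquad -\Gamma_W^Th-\mu(1-r^2W)
\end{equation}
are at least $\eps$ at the data of every $(y,\pi)$, whenever $r>0$ and $ry$ lies in $\X$, $\cS$, $\partial\X$ and $\X$, respectively. The third set excludes $r=0$. For the other three, letting $r\downarrow0$ with $(y,\pi)$ fixed extends the bound to $r=0$.

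By Proposition~\ref{data}, at each point of $\D_k$ the values $(v,a,b)$ are within $O(1/k)$ of such data, with the same $y$, $v$ and $b$. By (\ref{model}), $\|H_k+e-h\|_\infty\le2/k$. The polynomials $W$ and $\Gamma_W$ do not depend on $k$, and their arguments stay in a bounded set that does not depend on $k$. Hence, for large $k$, the four polynomials in (\ref{lmi}) are at least $\eps/2$ on their respective sets. Putinar's theorem, applied to each of the finitely many pieces, gives (\ref{lmi}) for large $d$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{maximal} and~\ref{linear}}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{maximal}]
Let $L<L^*$. By Proposition~\ref{uniform}, $\cS_L^*$ is an open neighborhood of the origin. It is therefore an increasing union of neighborhoods of the origin, each a finite union of closed cubes. By Theorem~\ref{main}, each of these is certified, and every certified set lies in $\cS_L^*$. The claims about the union and the volume follow.

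Conversely, suppose that $\cS$ is certified at $L$. Then the quantities (\ref{four}) are at least some $\eps>0$ at the data of all $\pi\in\Pi_L$, on their respective sets. If $L'>L$ and $\pi'\in\Pi_{L'}$, then $(L/L')\pi'\in\Pi_L$, and the data of the two controllers differ by $O(L'-L)$. By uniform continuity, (\ref{lyap}) holds for $\Pi_{L'}$ with $\eps/2$ when $L'$ is close to $L$. The argument for (d)$\Rightarrow$(b) then gives $L^*\ge L'>L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{linear}]
Here $F$ is globally Lipschitz in $(x,v)$, $h$ does not depend on $r$, and
\begin{equation}\label{scale}
\psi_\pi(t,ry,\omega)=r\,\psi_{\pi_r}(t,y,\omega).
\end{equation}

(i)$\Rightarrow$(ii). By (\ref{scale}) with $r=\rho$, for each $|y|=1$ and $\pi\in\Pi_L$ there is $T\ge1$ with $|\psi_\pi(T,y,\omega)|\le1/4$ for all $\omega$. The bound $1/2$ holds in a neighborhood of $(y,\pi)$. By compactness, finitely many such times suffice; let $\bar T$ be the largest. By (\ref{scale}) and (\ref{growth}), every trajectory halves its norm after a time in $[1,\bar T]$, and grows by at most the factor $e^{\ell\bar T}$ meanwhile. Iterating gives (\ref{decay}) on $\R^n$ with constants independent of $\pi$. A small ball is thus an exponential RSIS, and Theorem~\ref{main} applies.

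(ii)$\Rightarrow$(iii). Let $W$ solve (\ref{lmi}), and put $W_0(y,a)=W(y,0,a)$. Then $\Gamma_{W_0}=\Gamma_W|_{r=0}$. At $r=0$, the first and last lines of (\ref{lmi}) give $W_0\ge\eps$ and $\Gamma_{W_0}^Th\le-\eps$ at the data of every $(y,\pi)$. Now apply (\ref{polar}) to $W_0$, for all $r>0$.

(iii)$\Rightarrow$(i). The data are bounded, so $V_\pi\le\bar w|x|^2$ for a constant $\bar w$. Hence (\ref{decay}) holds on $\R^n$.
\end{proof}

\subsection{Proof of Proposition~\ref{small}}\label{app:small}
\begin{proof}
Let $V_\pi=x^TPx+2\sum_l\lambda_l^T\Phi_l(x)$. Since $\|\Phi_l(x)\|_\infty\le L\|z_l\|_\infty(c_l^Tx)^2/2$, we have $x^TP_-x\le V_\pi\le x^TP_+x$.

Fix $x\in\X$, $\theta\in\Theta$ and $\pi\in\Pi_L$. Put $v=\pi(Cx)$, $b_0=0$, and $b_l=\pi((c_l^Tx)z_l)$ for $l\ge1$. Then $|v^i-b_l^i|\le L\|q_l\|_1$, so we can write $v-b_l=\chi_l\mathbf 1$ with $|\chi_l^{ij}|\le L|q_l^j|$. Next, $F(x,v,\theta)=\bar Js$, where $\bar J=\int_0^1J(\tau x,\tau v,\theta)\,d\tau$. With $\xi^{ij}=(\bar J^{ij}-D^{ij})s^j$ we get $F=Ds+\xi\mathbf 1$ and $|\xi^{ij}|\le E^{ij}|s^j|$.

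At these values, the first term of (\ref{Q}) is $\nabla V_\pi^TF_\pi$ and the other terms are nonnegative. Hence $\nabla V_\pi^TF_\pi\le\Q\le-\eps|x|^2$ on $\X$, for an $\eps>0$ independent of $\pi$ and $\theta$. A trajectory from $\{x^TP_+x\le\sigma\}$ therefore keeps $V_\pi\le\sigma$ and stays in the compact set $\{x^TP_-x\le\sigma\}$. The quadratic bounds on $V_\pi$ give (\ref{decay}).
\end{proof}

\subsection{Proof of Proposition~\ref{gap}}\label{app:gap}
\begin{proof}
(i) The controller $\pi(x)=x_1$ lies in $\Pi_1$ and makes every point $(x_1,0)$ an equilibrium. So $L^*\le1$.

Let $L<1$. We may take $D=\left[\begin{smallmatrix}0&\nu^2&0\\-1&-3/2&1\end{smallmatrix}\right]$, $E^{22}=1/2$, and all other entries of $E$ zero. Also $q_1=(0,x_2)^T$. We use Finsler's lemma in this form: if a quadratic form is negative definite on the kernel of a negative semidefinite form, then adding a large multiple of the latter makes it negative definite.

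The multipliers $\gamma_1^{11}$ and $\Lambda^{ij}$, $(i,j)\ne(2,2)$, multiply $-(\chi_1^{11})^2$ and $-(\xi^{ij})^2$. By Finsler's lemma, it suffices to make $\Q$ negative definite on the subspace where these variables vanish. Coordinates on that subspace are
\[
x_1,\quad x_2,\quad \zeta=\tfrac12x_2-\xi^{22},\quad \kappa=\chi_1^{12}=v-b_1,\quad \chi'=\chi_0^{11},\quad \chi''=\chi_0^{12}.
\]
For $\eta>0$ and $\gamma>1/(1-L^2)$, choose
\[
P=\begin{bmatrix}1&\eta\\ \eta&\nu^2\end{bmatrix},\quad\lambda_1=-1,\quad\Lambda^{22}=2\nu^2,\quad\gamma_1^{12}=\nu^2,\quad\gamma_0^{11}=\eta,\quad\gamma_0^{12}=\eta\gamma .
\]
Then $\Q=\Q_0+\eta\Q_1$, where $\Q_1$ does not depend on $\eta$ and
\[
\Q_0=\nu^2\big[2x_2(\kappa-x_2-\zeta)+2\zeta(x_2-\zeta)+L^2x_2^2-\kappa^2\big]
=-\nu^2\big[(\kappa-x_2)^2+(1-L^2)x_2^2+2\zeta^2\big].
\]
On the kernel $x_2=\kappa=\zeta=0$ of $\Q_0$,
\[
\Q_1=-(x_1-\chi')^2-(1-L^2)x_1^2+2x_1\chi''-\gamma(\chi'')^2,
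\]
which is negative definite. By Finsler's lemma, $\Q$ is negative definite for small $\eta$. Also $P_-=P-Lc_1c_1^T\succ0$ for small $\eta$. Proposition~\ref{small} now gives $L^*=1$.

(ii) Let $\omega\equiv0$, and consider (\ref{ex}) with an open-loop input $u$ in place of $\pi(x)$. Put
\[
q(\tau)=e^{\sin(2\tau)/(4\nu)}\cos\tau,\qquad x_1(t)=q(\nu t),\qquad x_2(t)=q'(\nu t)/\nu .
\]
This periodic curve avoids the origin. It is a trajectory for the input $u=q''+q'/\nu+q$, evaluated at $\tau=\nu t$. Differentiation gives
\[
u=\Big(-\frac{2\sin2\tau}{\nu}+\frac{\cos^22\tau+2\cos2\tau}{4\nu^2}\Big)x_1,
\qquad\text{so}\qquad |u|\le\frac{5}{2\nu}|x_1|\le\frac56L\|x\|_\infty .
\]
Every positive multiple of $(x,u)$ has the same properties. On a small multiple, the time derivative of $V_i$ integrates to zero over a period. Hence there are pairs $(x,u)$, with $x\ne0$ arbitrarily small, such that $|u|\le\frac56L\|x\|_\infty$ and $\nabla V_i(x)^TF(x,u,0)\ge0$.

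Choose a sequence $i_1,i_2,\dots$ in which every index occurs infinitely often. For each $j$, pick such a pair $(x_{(j)},u_{(j)})$ for $V_{i_j}$, with $\|x_{(j+1)}\|_\infty\le\|x_{(j)}\|_\infty/11$. For $j<j'$,
\[
|u_{(j)}-u_{(j')}|\le\frac56\cdot\frac{12}{11}L\|x_{(j)}\|_\infty=\frac{10}{11}L\|x_{(j)}\|_\infty\le L\|x_{(j)}-x_{(j')}\|_\infty .
\]
So these pairs, together with $(0,0)$, satisfy (\ref{interp}). Formula (\ref{mcshane}) gives $\pi\in\Pi_L$ with $\pi(x_{(j)})=u_{(j)}$ for all $j$, as required.

Finally, since $m=1$, the Euclidean class contains $\Pi_L$. So (ii) and the bound $L^*\le1$ carry over to it. For system (\ref{ex}) the Jacobian bounds are global, and the proof of Proposition~\ref{small} uses only $|\pi(x)-\pi(x')|\le L\|x-x'\|_1$. The Euclidean class satisfies this inequality, so (i) carries over as well.
\end{proof}

\end{document}
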